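# Minimax Nonparametric Transfer Learning from Many Small Sources with Heterogeneous Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning often draws on many small datasets, each with its own response shift and its own covariate distribution. We determine the minimax rate of this problem in the nonparametric offset model. The target regression function on $[0,1]^d$ is $\alpha$-Hölder, and each of $K$ sources of size $m\ge2$ differs from it by a $\beta$-Hölder offset, where $0<\alpha\le\beta\le1$. Under a common design, the sources enter the rate only through their total size $Km$. We show that unknown source-specific densities, even within a constant factor of uniform, add terms governed by the number $Km^2$ of within-source pairs, with phase transitions at $\beta=d/4$ and $\beta=d/2$. A polynomial-time algorithm attains the rate by learning from the source covariates which directions need correction. In contrast, procedures that merge the sources cannot improve on the target-only rate. Our bounds match up to logarithms when $\beta\le d/2$, and up to an arbitrarily small power otherwise.

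## 1 Introduction

Auxiliary data in medicine, education and personalized services are usually spread over many clinics, classrooms or users. The collection is large, but each source is small. Sources differ both in how the response depends on the covariates and in which covariates they tend to observe. A transfer method has to handle the two differences together, although no single source has enough data to estimate either one.

A standard nonparametric model for transfer assumes that each source regression function equals the target function plus a smoother offset. The usual estimator pools the sources to learn the rough part and then fits a smooth correction on the target. With $n$ target observations, $N$ source observations and a common source design, its squared error is of order
$$N^{-2\alpha/(2\alpha+d)}+n^{-2\beta/(2\beta+d)} .$$
This rate does not depend on how the $N$ observations are divided among the sources.

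To our knowledge, it has remained open whether the rate survives when the sources have different unknown designs, and what replaces it if it does not. We answer both questions for $0<\alpha\le\beta\le1$ in every dimension. For $K$ sources of size $m$ and $d\ge2$, the rate acquires the additional term
$$(Km^2)^{-2/\nu},\qquad \nu=\frac d\alpha+\max\Big\{\frac d\beta,\ 2+\frac d{2\beta}\Big\},$$
with the total capped at the target-only rate. One further term appears when $d=1$ and $\beta>1/2$.

The difficulty is that pooling averages the offsets with weights given by the source densities. These weights are rough, so the bias of the pooled estimator is rough as well. Our main observation is that the bias nevertheless lies close to a low-dimensional space that depends only on the designs. That space can be estimated from pairs of covariates in the same source, even when $m=2$. The target sample then corrects the pooled estimator inside the estimated space.

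### 1.1 Literature and Organization

**Nonparametric Transfer Learning.** Smooth offsets were studied by Wang et al. (2016), Du et al. (2017) and Lin and Reimherr (2024), where two-term rates of the above kind appear. Cai and Pu (2024) treat offsets that are close to polynomials, and Wang et al. (2023) pool several sources in kernel regression. These works do not determine the risk for many small sources with different designs.

**Heterogeneous Designs.** For sparse linear models, Li et al. (2022) analyze pooling followed by correction and identify design heterogeneity as a separate challenge. Their bound contains a heterogeneity factor that can diverge. He et al. (2024) remove this factor when every source is large. We keep the pool-and-correct structure, and for $\beta>d/2$ we repeat the pooled fit on disjoint folds, a device also used by Chen et al. (2024). Our correction space, however, is estimated from the data.

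**Methods Based on Pairs.** Differencing within a unit is classical for panel data; see Hoderlein and White (2012) for the use of nearby covariate values. Rabani et al. (2014) estimate the span of mixture components from two draws per component. The threshold $d/4$, and lower bounds based on cellwise mixtures, are familiar from functional estimation (Robins et al., 2009; Kennedy et al., 2024). Shen et al. (2020) combine such mixtures with moment matching, as we do. Aronow and Lopatto (2026) and Hou and Li (2026) study rough designs in variance and treatment-effect estimation. Those problems have one design density, whereas ours has a different density for each source.

**Organization.** Section 2 gives the model and describes the bias of pooling. Section 3 presents the algorithm, and Section 4 states the results. All proofs are in the supplementary materials.

## 2 Statistical Framework

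**The Target and Source Data.** Task $0$ is the target and has $n\ge6$ observations. Tasks $1,\dots,K$ are the sources and have $m\ge2$ observations each. All observations are independent and satisfy
$$Y_i^{(k)}=f(X_i^{(k)})+g_k(X_i^{(k)})+\xi_i^{(k)},\qquad X_i^{(k)}\sim p_k\ \text{ on }[0,1]^d,\qquad g_0=0. \tag{1}$$
The function $f$, the offsets $g_k$ and the densities $p_k$ are unknown. We estimate $f$ in the norm $\|\cdot\|$ of $L^2([0,1]^d)$. Write
$$N=Km,\qquad P=Km^2 .$$

**Similarity Measure.** For $0<\gamma\le1$, let $\mathcal H^\gamma$ be the set of functions $g:[0,1]^d\to[-1,1]$ with $|g(x)-g(y)|\le\|x-y\|_\infty^\gamma$. Similarity means that $f\in\mathcal H^\alpha$ while the offsets lie in the smaller class $\mathcal H^\beta$.

**The Bias of Pooling.** The regression function of the pooled sources is
$$f+\frac{\sum_kp_kg_k}{\sum_kp_k}.$$
Under a common design, the second term belongs to $\mathcal H^\beta$. Otherwise it can cancel $f$ entirely. For example, let $\int f=0$ and $\|f\|_\infty\le1/2$, and take two sources with $(g_1,p_1)=(1,1-f)$ and $(g_2,p_2)=(-1,1+f)$. The pooled design is uniform and the pooled regression function is zero.

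The bias still has structure. For $r\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal D_r$ be the partition into dyadic cubes of side $r$. Let $V_r$ be the space of functions constant on these cubes, and let $\Pi_r$ be the orthogonal projection onto $V_r$. We write $u\otimes v$ for the operator $z\mapsto\langle v,z\rangle u$.

**Lemma 2.1 (Directions of the bias).** *Let $h\le s$ be dyadic, let $p_k\le B$, and let $a_{kI}\in[(1+B)^{-2},1]$. Define on $V_h$*
$$\Sigma_s=\frac1{Ks^d}\sum_{k=1}^K\sum_{I\in\mathcal D_s}a_{kI}\,p_{kI}\otimes p_{kI},\qquad p_{kI}=\mathbf 1_I\,\Pi_hp_k. \tag{2}$$
*Then $\operatorname{tr}\Sigma_s\le B^2s^{-d}$. If $G_1,\dots,G_K\in V_s$ are bounded by $A$, then for all $v\in V_h$,*
$$\Big|\Big\langle \frac1K\sum_kp_kG_k,\ v\Big\rangle\Big|\le(1+B)\,A\,\langle v,\Sigma_sv\rangle^{1/2}.$$

The component of an offset at scale $s$ has amplitude $O(s^\beta)$. It can therefore create bias larger than $\delta$ only along eigenvectors of $\Sigma_s$ whose eigenvalues are at least of order $\delta^2s^{-2\beta}$. By the trace bound, there are $O(\delta^{-2}s^{2\beta-d})$ such eigenvectors.

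## 3 Transfer with a Learned Correction Space

### 3.1 Within-Source Pairs

Fix dyadic $h\le r$ and put $b=\min\{\lfloor m/2\rfloor,r^{-d}\}$. Cut each source into $U=\lfloor m/(2b)\rfloor$ disjoint *units*, each made of two groups of $b$ observations. For every unit and every $I\in\mathcal D_r$, check whether both groups have a covariate in $I$. If they do, record the first such observation from each group as a pair $(X,Y),(X',Y')$. The expected number of pairs is of order
$$N_r:=KUb^2r^d\asymp\min\{N,Pr^d\}.$$

Let $e_x\in V_h$ equal $h^{-d}$ on the cube of $\mathcal D_h$ containing $x$, and zero elsewhere. Thus $\langle e_x,v\rangle=v(x)$ for $v\in V_h$. Summing over the recorded pairs, define
$$\hat L_r=\frac1{2N_r}\sum(e_X-e_{X'})\otimes(e_X-e_{X'}),\qquad \hat v_r=\frac1{2N_r}\sum(Y-Y')(e_X-e_{X'}),$$
$$\hat\Sigma_r=\frac1{2N_r}\sum(e_X\otimes e_{X'}+e_{X'}\otimes e_X).$$
The first two quantities give the normal equations of a regression on differences. The third uses no responses and estimates an operator of the form (2).

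### 3.2 Spectral Transfer Regression

---

**Algorithm 1: Spectral Transfer Regression**

**Input:** the data; dyadic scales $h\le r_0\le R_J\le\dots\le R_1\le1$; thresholds $\lambda_s$.

Split the source data into $J$ disjoint folds. If $K\ge J$, each fold receives $\lfloor K/J\rfloor$ sources. Otherwise it receives $\lfloor m/J\rfloor$ observations from every source. Set $\mathcal F_0=V_h$.

For $j=1,\dots,J$, put $r=R_j$ and use fold $j$ only.

- **Step I (pooled fit).** Let $Q$ be the orthogonal projection onto $\mathcal F_{j-1}$, and let $T$ be the restriction of $Q(\hat L_r+\Pi_r)$ to $\mathcal F_{j-1}$. Compute $\hat u_j=T^{-1}Q\hat v_r$, with a pseudoinverse if necessary.
- **Step II (correction space).** Let $\hat W$ be spanned by the eigenvectors of $\hat\Sigma_s$ with eigenvalue above $2\lambda_s$, over all dyadic $s\in[r_0,r]$. Set
$$\mathcal F_j=\operatorname{span}\{\hat u_j\}+T^{-1}Q(\hat W+V_r).$$

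**Output:** the least squares fit of the target sample over $\mathcal F_J$, clipped to $[-1,1]$.

---

Differencing in Step I removes the parts of the offsets that are coarser than $r$. Step II locates the bias caused by the finer parts. One could instead use pairs so close that their bias is negligible. Balancing bias and variance for that method gives the larger exponent $2+d/\alpha+d/\beta$ in place of $\nu$, because such pairs are scarce.

## 4 Theory

**Assumption 4.1.** Fix $0<\alpha\le\beta\le1$ and $B>1$.

(a) $f\in\mathcal H^\alpha$ and $g_1,\dots,g_K\in\mathcal H^\beta$.

(b) $B^{-1}\le p_k\le B$ for $0\le k\le K$.

(c) The errors are standard normal and independent of the covariates.

Condition (b) gives every task full coverage, so the effects below are not caused by poor overlap. The densities need not be smooth. The upper bounds use (c) only through the first two conditional moments of the errors.

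Let $\mathfrak R=\inf_{\hat f}\sup\mathbb E\|\hat f-f\|^2$, where the supremum is over all models satisfying Assumption 4.1. Define
$$\varepsilon_{\rm tar}=n^{-\frac{\alpha}{2\alpha+d}},\qquad \varepsilon_{\rm off}=n^{-\frac{\beta}{2\beta+d}},\qquad \varepsilon_{\rm pool}=N^{-\frac{\alpha}{2\alpha+d}},\qquad \varepsilon_{\rm pair}=P^{-1/\nu},$$
with $\nu=d/\alpha+\max\{d/\beta,\,2+d/(2\beta)\}$. If $2\beta>d$, which forces $d=1$, put
$$\varepsilon_{\rm mix}=n^{-1/4}(n/P)^{(2\beta-1)/4}.$$
Otherwise put $\varepsilon_{\rm mix}=0$. The rate is
$$\varepsilon=\varepsilon_{\rm tar}\wedge\bar\varepsilon,\qquad \bar\varepsilon=\underbrace{\varepsilon_{\rm off}\vee\varepsilon_{\rm pool}}_{\text{common design}}\ \vee\ \underbrace{\varepsilon_{\rm pair}\vee\varepsilon_{\rm mix}}_{\text{design heterogeneity}}. \tag{3}$$
Constants may depend on $d,\alpha,\beta,B$ and on the fixed number of rounds $J$. They never depend on $n$, $m$ or $K$.

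### 4.1 The Minimax Rate

Write $\lfloor x\rfloor_2$ for the largest integer power of two not exceeding $x$. Let $\delta=C_0\bar\varepsilon\sqrt{\log n}$ for a sufficiently large constant $C_0$.

If $\delta>\varepsilon_{\rm tar}$, we ignore the sources and use clipped least squares over $V_r$ with $r=\lfloor\varepsilon_{\rm tar}^{1/\alpha}\rfloor_2$. Otherwise we run Algorithm 1 with
$$h=\lfloor\delta^{1/\alpha}\rfloor_2,\qquad r_0=\lfloor\delta^{1/\beta}\rfloor_2,\qquad R_1=\lfloor\delta^{1/(2\beta)}\rfloor_2,\qquad \lambda_s=(r_0/s)^{2\beta}. \tag{4}$$
For $2\beta\le d$, take $J=1$. For $2\beta>d$, fix any $J\ge2$ and take
$$R_J=R_1\wedge\lfloor(n\delta^4)^{1/(2\beta-1)}\rfloor_2 .$$
The intermediate scales are chosen so that $R_{j-1}/R_j\le2(R_1/R_J)^{1/(J-1)}$.

**Theorem 4.2 (Upper bound).** *Under Assumption 4.1, this estimator satisfies*
$$\mathbb E\|\hat f-f\|^2\lesssim\begin{cases}\varepsilon^2\log^3n,&2\beta\le d,\\ n^{1/(J-1)}\,\varepsilon^2\log^3n,&2\beta>d.\end{cases}$$

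**Theorem 4.3 (Lower bound).** *For all $n\ge6$, $m\ge2$ and $K\ge1$,*
$$\mathfrak R\gtrsim\begin{cases}\varepsilon^2,&2\beta\le d,\\ \varepsilon^2/\log n,&2\beta>d.\end{cases}$$

Since $J$ is arbitrary, the theorems identify the minimax exponent throughout the range of Assumption 4.1. The estimator only requires linear algebra in dimension $O(n+N)$.

For $\beta\ge d/4$, we have
$$\varepsilon_{\rm pair}=(\sqrt P)^{-1/(1+\frac d{2\alpha}+\frac d{4\beta})}.$$
This has the same form as the low-smoothness rate of Kennedy et al. (2024) for treatment effects. For $\beta<d/4$, the bottleneck is the estimation of $\Sigma_s$ at the finest scale, and the exponent changes. For $\beta>d/2$, coarse scales dominate the dimension of the correction space, which produces $\varepsilon_{\rm mix}$.

**Remark 1 (How large must a source be?).** Suppose that $2\beta\le d$ and $\varepsilon_{\rm off}\le\varepsilon_{\rm pool}\ll\varepsilon_{\rm tar}$. Up to logarithms, the common-design rate is attainable if and only if
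$$m\gtrsim\varepsilon_{\rm pool}^{-\max\{d/\beta-2,\ d/(2\beta)\}}.$$
This is much smaller than the size $\varepsilon_{\rm pool}^{-2-d/\beta}$ that a source needs to estimate its own offset to the same accuracy.

For example, take $d=2$, $\alpha=1/2$, $\beta=1$ and $N=n^{3/2}$. Up to logarithms, the minimax risk is $n^{-1/3}$ without the sources, $n^{-3/7}$ when $m=2$, and $n^{-1/2}$ once $m\ge n^{1/4}$.

### 4.2 Selecting the Tuning Parameters

The choices in (4) depend on the smoothness, but they can be made from the data.

**Corollary 4.4.** *For each fixed $J\ge2$, there is a polynomial-time estimator that does not use $\alpha$, $\beta$ or $B$ and satisfies the bounds of Theorem 4.2 with an additional term $O(\log^{J+4}(nN)/n)$.*

### 4.3 Procedures That Merge the Sources

Call an estimator *label-blind* if it uses the source data only through the unordered collection of all $N$ observations. This includes any pooled regression followed by any correction on the target sample.

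**Theorem 4.5.** *For every $a>0$ there are constants $K_0,n_0,c>0$ with the following property. If $K\ge K_0$, $n\ge n_0$ and $N\le n^a$, then every label-blind estimator has worst-case risk at least $c\,\varepsilon_{\rm tar}^2$ under Assumption 4.1.*

In the example of Remark 1, such estimators remain at $n^{-1/3}$ even when $n^{-1/2}$ is attainable.

## 5 Conclusion

With heterogeneous designs, the value of a collection of sources depends on its number of within-source pairs as well as its total size. The optimal procedure uses these pairs to learn where pooling is biased. Our results cover smoothness up to one and leave the logarithmic and subpolynomial gaps stated above. The rate for $\beta>1$ remains open, since the difference of two observations does not remove a local polynomial offset.

---

# Supplementary Materials

## A Notations and Standard Results

For operators, $\|\cdot\|$ is the operator norm. The squared Hellinger distance is $H^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. It is jointly convex, subadditive over products and bounded by the Kullback–Leibler divergence. Total variation distance is at most $H$. We use three standard results.

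**(F1) Clipped least squares** (Györfi et al., 2002, Theorem 11.3). Suppose the regression function $f$ and the conditional variance are bounded by one. Least squares on $n$ i.i.d. observations over a linear space $\mathcal F$, clipped to $[-1,1]$, satisfies
$$\mathbb E\|\hat f-f\|_{L^2(p_0)}^2\le C\,\frac{(1+\log n)\dim\mathcal F}n+8\inf_{u\in\mathcal F}\|u-f\|_{L^2(p_0)}^2 .$$

**(F2) Matrix Bernstein inequality** (Tropp, 2012). Let $M_i$ be independent centered symmetric $D\times D$ matrices with $\|M_i\|\le\rho$ and $\|\sum_i\mathbb EM_i^2\|\le v$. Then
$$\mathbb P\Big(\Big\|\sum_iM_i\Big\|\ge t\Big)\le2D\exp\{-t^2/(2v+2\rho t/3)\}.$$

**(F3) Assouad's lemma** (Tsybakov, 2009, Section 2.7). Let $f_\theta=\delta\sum_j\theta_j\psi_j$, where $\theta_j=\pm1$ and the $\psi_j$ have disjoint supports. Suppose the data laws of any two sign vectors differing in one coordinate are within total variation distance $3/4$. Then every estimator has average risk at least a universal constant times $\delta^2\sum_j\|\psi_j\|^2$.

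## B Proofs of the Upper Bounds

**Proof of Lemma 2.1.** Since $\sum_I\|p_{kI}\|^2\le B^2$, the trace bound follows. Let $G_k(I)$ be the value of $G_k$ on $I$. The inner product in the lemma equals $K^{-1}\sum_{k,I}G_k(I)\langle p_{kI},v\rangle$. There are $s^{-d}$ cubes, so Cauchy–Schwarz bounds its absolute value by
$$A\Big(\frac1{Ks^d}\sum_{k,I}\langle p_{kI},v\rangle^2\Big)^{1/2}\le(1+B)A\,\langle v,\Sigma_sv\rangle^{1/2}.\qquad\square$$

**Proof Sketch for Theorem 4.2.** We first show that the empirical operators concentrate. We then bound the bias of the pooled fit outside $\hat W$, and its variance inside $\mathcal F_{j-1}$. These bounds show that $\mathcal F_j$ stays close to $f$ while its dimension falls. The final dimension is small enough for (F1).

**Proof of Theorem 4.2.** If $\delta>\varepsilon_{\rm tar}$, then (F1) gives risk $O(\varepsilon_{\rm tar}^2\log n)=O(\varepsilon^2\log^2n)$. Assume from now on that $\delta\le\varepsilon_{\rm tar}\le1$.

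This implies $N\ge C_0^2$, which is at least $2J^2$ for large $C_0$. Each fold therefore has at least two observations per source, and its values of $N$ and $P$ are within constant factors of the original ones. We reuse $K,m,N,P$ for a single fold.

Since $\delta\ge\varepsilon_{\rm off}$, we have $\log(1/h)\lesssim\log n$ and $1/r_0\le2n$. When $2\beta>d$, we also have $n\delta^4\ge\delta^{2-1/\beta}$, so $R_J\ge r_0$ as the algorithm requires.

*Step 1: Moments of the pairs.* Let $\pi=\int_Ip_k$ for $I\in\mathcal D_r$. The covariate pair recorded in $I$ by a unit of source $k$ has sub-probability density $b^2a_{kI}\,p_k(x)p_k(x')$ on $I\times I$, where
$$a_{kI}=\Big(\frac{1-(1-\pi)^b}{b\pi}\Big)^2\in[(1+B)^{-2},1].$$
The lower bound uses $b\pi\le B$ and $(1-e^{-x})/x\ge1/(1+x)$. Hence, for any integrable functions $F_k$,
$$\mathbb E\,\frac1{N_r}\sum F_k(X,X')=\frac1{Kr^d}\sum_{k,I}a_{kI}\iint_{I\times I}F_k(x,x')\,p_k(x)p_k(x')\,dx\,dx'. \tag{5}$$
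In particular, $\Sigma_r:=\mathbb E\hat\Sigma_r$ has the form (2). For $v\in V_h$, we also get
$$\mathbb E\,\frac1{N_r}\sum\{v(X)^2+v(X')^2\}\le2B^2\|v\|^2. \tag{6}$$
Put $L_r=\mathbb E\hat L_r$ and $c_B=B^{-2}(1+B)^{-2}$. The identity
$$\frac1{2r^d}\iint_{I\times I}(v(x)-v(x'))^2\,dx\,dx'=\int_I(v-\Pi_rv)^2$$
and (5) give
$$c_B\,{\rm Id}\preceq L_r+\Pi_r\preceq B^2\,{\rm Id}. \tag{7}$$

*Step 2: Concentration.* We claim that for all dyadic $s\in[r_0,R_1]$,
$$N_sh^d\lambda_s^2\gtrsim C_0^2\log n, \tag{8}$$
with an implied constant independent of $C_0$. Recall that $N_s\asymp\min\{N,Ps^d\}$. Since $\lambda_s\ge\lambda_{R_1}\asymp\delta$,
$$Nh^d\lambda_s^2\gtrsim N\delta^{2+d/\alpha}\gtrsim C_0^2\log n .$$
The quantity $Ps^dh^d\lambda_s^2$ is monotone in $s$. At the two endpoints it is of order $P\delta^{d/\alpha+d/\beta}$ and $P\delta^{d/\alpha+2+d/(2\beta)}$. Both are at least $P\delta^\nu\gtrsim C_0^2\log n$. This proves (8), and shows that $h^{-d}\le N$ for large $C_0$.

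Both $\hat\Sigma_s$ and $\hat L_s$ are block diagonal over $\mathcal D_s$. Each block is a sum of independent terms $M$, one per unit. The vectors $e_X,e_{X'}$ are equal or orthogonal and have squared norm $h^{-d}$. Therefore
$$\|M\|\le\frac1{N_sh^d},\qquad M^2\preceq\frac{e_X\otimes e_X+e_{X'}\otimes e_{X'}}{N_s^2h^d}.$$
By (6), the variance parameter in (F2) is at most $2B^2/(N_sh^d)$.

Let $\Omega_j$ be the event that, in fold $j$,
$$\|\hat\Sigma_s-\Sigma_s\|\vee\|\hat L_s-L_s\|\le c_B\lambda_s/2\quad\text{for all dyadic }s\in[r_0,R_1].$$
We have $\lambda_s\le1$, and the total dimension $h^{-d}$ is polynomial in $n$. Thus (F2), (8) and a union bound give $\mathbb P(\Omega_j^c)\le1/n$ when $C_0$ is large.

Fix a round $j$ and write $r=R_j$. On $\Omega_j$, (7) implies
$$\|T^{-1}\|\lesssim1,\qquad\|\hat L_r+\Pi_r\|\lesssim1. \tag{9}$$
The definition of $\hat W$ implies
$$\langle v,\Sigma_sv\rangle\le3\lambda_s\|v\|^2\quad\text{for }v\in V_h,\ v\perp\hat W,\ r_0\le s\le r. \tag{10}$$
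By Weyl's inequality and Lemma 2.1, $\hat\Sigma_s$ has at most $B^2s^{-d}/\lambda_s\asymp\delta^{-2}s^{2\beta-d}$ eigenvalues above $2\lambda_s$. Also $\dim V_r\le r^{-d}/\lambda_r$ and $\mathcal F_j\subset V_h$. Hence, on $\Omega_j$,
$$\dim\mathcal F_j\lesssim\min\Big\{h^{-d},\ \frac{\log n}{\delta^2}\max\big(r_0^{2\beta-d},R_j^{2\beta-d}\big)\Big\}. \tag{11}$$

*Step 3: Bias.* Let $f_h=\Pi_hf$, so that $\|f-f_h\|_\infty\le\delta$. Define
$$\bar v=\mathbb E(\hat v_r-\hat L_rf_h),\qquad\zeta=\hat v_r-\hat L_rf_h-\bar v .$$
Apply (5), using its symmetry in $x,x'$ and the identity $\int F(x)e_x\,dx=\Pi_hF$. Up to an error of norm $O(\delta)$ caused by $f-f_h$, the vector $\bar v$ equals $K^{-1}\sum_k\Pi_h(p_kG_k)$, where
$$G_k(x)=a_{kI}\,r^{-d}\int_I\{g_k(x)-g_k(x')\}\,p_k(x')\,dx',\qquad x\in I\in\mathcal D_r .$$
We have $|G_k|\le Br^\beta$. The oscillation of $G_k$ on any dyadic cube of side $s\le r$ is at most $Bs^\beta$. Write
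$$G_k=\Pi_rG_k+\sum_{r_0\le s<r}(\Pi_s-\Pi_{2s})G_k+(G_k-\Pi_{r_0}G_k).$$
The last term is bounded by $B\delta$. Every other term belongs to some $V_s$ with $r_0\le s\le r$ and is bounded by $2Bs^\beta$.

By Lemma 2.1 and (10), the contribution of scale $s$ to $\bar v$ is within distance $O(s^\beta\sqrt{\lambda_s})=O(\delta)$ of $\hat W$. There are $O(\log n)$ scales, so on $\Omega_j$,
$$\operatorname{dist}(\bar v,\hat W)\lesssim\delta\log n. \tag{12}$$

*Step 4: Variance.* Fix $\varphi\in V_h$ and one unit. Let $\chi_I$ indicate that the unit records a pair in $I$, and put
$$\Delta_I=\chi_I\,\{Y-Y'-f_h(X)+f_h(X')\}\{\varphi(X)-\varphi(X')\}.$$
Given the cube of every observation, the $\Delta_I$ are independent. Their conditional means are $\chi_I\mu_I$ for deterministic numbers $\mu_I$.

Consider two distinct cubes with masses $\pi,\pi'$. A group misses both with probability $(1-\pi-\pi')^b\le(1-\pi)^b(1-\pi')^b$. The events of hitting the two cubes are therefore nonpositively correlated. Since the two groups are independent, the same holds for the $\chi_I$. Splitting $\mu_I$ into positive and negative parts gives
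$$\operatorname{Var}\Big(\sum_I\chi_I\mu_I\Big)\le2\sum_I\mu_I^2\,\mathbb E\chi_I .$$
By the law of total variance, $\operatorname{Var}(\sum_I\Delta_I)\le2\sum_I\mathbb E\Delta_I^2$.

The first factor in braces in $\Delta_I$ has bounded second moment given the covariates. Summing over the independent units and using (6), we obtain $\mathbb E\langle\zeta,\varphi\rangle^2\lesssim\|\varphi\|^2/N_r$. Fold $j$ is independent of the earlier folds. Summing over an orthonormal basis of $\mathcal F_{j-1}$ therefore gives
$$\mathbb E\big[\|Q\zeta\|^2\,\big|\,\text{earlier folds}\big]\lesssim\frac{\dim\mathcal F_{j-1}}{N_r}. \tag{13}$$

*Step 5: One round.* Let $\bar v'$ be the projection of $\bar v$ onto $\hat W$, and put $z=\hat v_r-\bar v'+\Pi_rf_h$. Then $T^{-1}Qz\in\mathcal F_j$, and
$$Qz-TQf_h=Q(\zeta+\bar v-\bar v')+Q(\hat L_r+\Pi_r)(f_h-Qf_h).$$
By (9) and (12), on $\Omega_j$,
$$\operatorname{dist}(f_h,\mathcal F_j)\lesssim\operatorname{dist}(f_h,\mathcal F_{j-1})+\delta\log n+\|Q\zeta\|. \tag{14}$$
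Let $E_j=\mathbb E[\operatorname{dist}(f_h,\mathcal F_j)^2\,\mathbf 1_{\Omega_1\cap\dots\cap\Omega_j}]$, so that $E_0=0$. Let $D_j$ be the right side of (11), with $D_0=h^{-d}$. Then (13) and (14) yield
$$E_j\lesssim E_{j-1}+\delta^2\log^2n+D_{j-1}/N_{R_j}.$$
Apply (F1) conditionally on the sources. The loss is always at most 4, and $J$ is fixed, so
$$\mathbb E\|\hat f-f\|^2\lesssim\delta^2\log^2n+\sum_{j=1}^J\frac{D_{j-1}}{N_{R_j}}+\frac{D_J\log n}{n}+\frac1n. \tag{15}$$

*Step 6: The rate.* By (8), $D_0/N_{R_1}\lesssim\lambda_{R_1}^2\asymp\delta^2$. Also $1/n\le\delta^2$.

If $2\beta\le d$, then $J=1$ and $D_1\lesssim\delta^{-d/\beta}\log n\le n\delta^2\log n$. Hence (15) is $O(\delta^2\log^2n)$.

If $2\beta>d$, then $d=1$ and $R_J^{2\beta-1}\le n\delta^4$, so again $D_J\lesssim n\delta^2\log n$. When $R_J=R_1$, every term in the sum in (15) is at most $D_0/N_{R_1}$. Otherwise $\delta\ge\varepsilon_{\rm mix}$ gives $R_J\gtrsim n/P$. Since $2\beta-2\le0$, for $j\ge2$ we have
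$$\frac{D_{j-1}}{N_{R_j}}\lesssim\frac1{Nh}+\frac{R_{j-1}}{R_j}\cdot\frac{R_J^{2\beta-1}\log n}{\delta^2PR_J}\lesssim n^{1/(J-1)}\delta^2\log n .$$
In both cases, substituting $\delta^2=C_0^2\varepsilon^2\log n$ completes the proof. $\square$

**Proof of Corollary 4.4.** Split the target sample in half, which changes (3) by a constant factor. On the first half, compute the following candidates:

- clipped least squares over $V_r$, for each dyadic $r\ge1/(2n)$;
- Algorithm 1 with one round, and with $J$ rounds if the folds can be formed, for all admissible dyadic scales in $[1/N,1]$ and all thresholds $(r_0/s)^{2\beta'}$ with $\beta'\in[0,1]$ a multiple of $1/\lceil\log n\rceil$.

There are $O(\log^{J+3}(nN))$ candidates. They include the scales used in Theorem 4.2, because $h^{-d}\le N$.

Some $\beta'$ lies in $[\beta-1/\log n,\beta]$. Since $1/r_0\le2n$, its thresholds lie between $\lambda_s$ and $\min\{1,C\lambda_s\}$. The preceding proof applies to them with different constants.

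Finally, run clipped least squares on the second half over the span of the candidates, and apply (F1). $\square$

## C Proofs of the Lower Bounds

Let $\ell(y,\mu)=\exp(y\mu-\mu^2/2)$. For $t$ observations, $\Gamma$ denotes an envelope of the form $C^t\exp(C\sum_{i\le t}|y_i|)$, where $C$ may change between lines. The next lemma is a simple version of the cellwise Hellinger bound of Robins et al. (2009).

**Lemma C.1.** *Let $I$ be a cube of side $r$ with $mr^d\le1$, and let $S\subset I$ have volume at most $h^d$. For $\sigma=\pm$, let $\mathbb Q_\sigma$ be the law of $m$ observations generated as follows. Draw $Z$ from a law not depending on $\sigma$. Given $Z$, draw i.i.d. observations with covariate density $p_\sigma(x|Z)\in[B^{-1},B]$ and response law $\mathcal N(\mu_\sigma(x|Z),1)$, where $|\mu_\sigma|\le2$.*

*Suppose that $\int_Ip_\sigma=r^d$, and that $(p_\sigma,\mu_\sigma)$ does not depend on $\sigma$ outside $S$ or on $Z$ outside $I$. For $x_1,\dots,x_t\in I$, define*
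$$q_{\sigma,t}=\mathbb E_Z\prod_{i\le t}p_\sigma(x_i|Z)\,\ell(y_i,\mu_\sigma(x_i|Z)).$$
*If $|q_{+,1}-q_{-,1}|\le a_1\Gamma$, and $|q_{+,t}-q_{-,t}|\le a_2\Gamma$ for all $t\ge2$, then*
$$H^2(\mathbb Q_+,\mathbb Q_-)\lesssim mh^d\,(a_1^2+mr^da_2^2).$$

*Proof.* The set of indices falling in $I$, together with the observations outside $I$, is independent of $Z$ and has the same law under both signs. Given that $t$ indices fall in $I$, their observations have density $q_{\sigma,t}$ with respect to $({\rm Unif}(I)\otimes\mathcal N(0,1))^{\otimes t}$.

These densities are at least $1/\Gamma$. They agree unless some $x_i\in S$, an event of reference probability at most $t(h/r)^d$. Using $(\sqrt q-\sqrt{q'})^2\le(q-q')^2/q$, their squared Hellinger distance is at most $C^tt(h/r)^da_{t\wedge2}^2$. Exactly $t$ indices fall in $I$ with probability at most $(mr^d)^t/t!$. Summing over $t\ge1$ proves the claim. $\square$

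**Proof of Theorem 4.3.** By (3), it suffices to treat each of the four terms of $\bar\varepsilon$, capped at $\varepsilon_{\rm tar}$.

*Step 1: A common family of targets.* Fix dyadic $h\le r$. The *core* of $I\in\mathcal D_r$ is the concentric cube of side $r/2$. Tile each core by $(r/h)^d$ bins $S_j$ of side $h/2$.

Fix a nonzero Lipschitz function $\psi$ on the unit cube that is bounded by one, vanishes on the boundary, and is odd under reflection through the center. Let $\psi_j$ be its rescaled copy on $S_j$. Let $\phi_I$ take values in $[0,1]$, equal one on the core of $I$, vanish outside $I$, and be $O(1/r)$-Lipschitz.

Take $p_0=1$ and $f_\theta=\delta\sum_j\theta_j\psi_j$, where $\delta$ now denotes the amplitude of the bumps. For a small constant $c$, the following hold:

- $f_\theta\in\mathcal H^\alpha$ if $\delta\le ch^\alpha$;
- $\sum_IA_I\phi_I\in\mathcal H^\beta$ if $\max_I|A_I|\le cr^\beta$;
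- $\sum_j\|\psi_j\|^2\asymp1$.

Flipping one sign changes the law of the target sample by $O(nh^d\delta^2)$ in $H^2$. Given $\theta$, we draw the pairs $(p_k,g_k)$ independently from a prior. Let $\mathbb Q_\pm$ be the laws of one source under the two values of a sign $\theta_j$. By (F3), we have $\mathfrak R\gtrsim\delta^2$ whenever the prior satisfies Assumption 4.1 and
$$\delta h^{-\alpha},\qquad nh^d\delta^2,\qquad KH^2(\mathbb Q_+,\mathbb Q_-)\qquad\text{are below a small constant.} \tag{16}$$

*Step 2: The common-design terms.* Take $r=h$ and $p_k=1$.

For $\varepsilon_{\rm off}$, set $h=\lfloor\varepsilon_{\rm off}^{1/\beta}\rfloor_2$, $\delta=c\varepsilon_{\rm off}$ and $g_k=-f_\theta\in\mathcal H^\beta$. The sources carry no information, and (16) holds.

For $e=\varepsilon_{\rm tar}\wedge\varepsilon_{\rm pool}$, set $h=\lfloor e^{1/\alpha}\rfloor_2$, $\delta=ce$ and $g_k=0$. Then $KH^2\lesssim Nh^d\delta^2$, and (16) holds again.

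In the next two steps, $Ph^dr^d\delta^2$ will be small. If $mr^d>1$, this makes $Nh^d\delta^2$ small, so the choice $p_k=1$, $g_k=0$ already gives (16). We may therefore assume $mr^d\le1$ in those steps.

*Step 3: The term $\varepsilon_{\rm pair}$.* Put $e=\varepsilon_{\rm tar}\wedge\varepsilon_{\rm pair}$, so that $Pe^\nu\le1$. Set
$$h=\lfloor e^{1/\alpha}\rfloor_2,\qquad r=\begin{cases}\lfloor e^{1/\beta}\rfloor_2,&\beta\le d/4,\\ \lfloor e^{1/(2\beta)}\rfloor_2,&\beta>d/4,\end{cases}$$
$$A=c_1r^\beta,\qquad\delta=c_2e,\qquad\kappa=\delta/A .$$
We first choose $c_1$ small, and then choose $c_2/c_1$ small. Note that $\kappa\le2c_2/c_1$.

Fix an integer $D\ge\nu$. Let $Z$ take $D+1$ equally spaced values $z_0,\dots,z_D$ in $[-1,1]$, each with probability at least $1/(2D+2)$. Let $\Lambda_i$ be the Lagrange polynomials for these nodes, and define
$$w(z_i,u)=\frac{\mathbb E\Lambda_i(Z-u)}{\mathbb P(Z=z_i)} .$$
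Then $|w(z,u)-1|\lesssim|u|$ for $|u|\le1$. Interpolating $z\mapsto F(z+u)$ at the nodes shows that
$$\mathbb E[w(Z,u)F(Z+u)]=\mathbb EF(Z)\quad\text{for every polynomial $F$ of degree at most }D. \tag{17}$$

For one source, draw independent copies $Z_I$ of $Z$ and set $g=A\sum_IZ_I\phi_I$. On the core of $I$, put $p(x)=w(Z_I,f_\theta(x)/A)$. On the rest of $I$, let $p$ be the constant that makes $\int_Ip=r^d$.

Because $\psi$ is odd, this constant does not depend on $\theta$. Moreover, $|p-1|\lesssim\kappa$, so $p\in[B^{-1},B]$. Taking $F=1$ in (17) gives $\mathbb Ep(x)=1$ on the core, and hence everywhere.

Fix a bin $S_j\subset I$ and condition on the latent variables of the other cubes. By convexity of $H^2$, it suffices to verify the conditions of Lemma C.1 for the conditional laws.

For $t=1$ and $x\in S_j$, write $u=f_\theta(x)/A$. Then
$$q_{\sigma,1}=\mathbb E\big[w(Z,u)\,\ell(y,A(Z+u))\big].$$
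Expand $\ell(y,\cdot)$ around zero to degree $D$. By (17), the polynomial part contributes a quantity that does not depend on $u$. The remainder is at most $A^{D+1}\Gamma$. Thus we can take $a_1=A^{D+1}$.

For $t\ge2$, put
$$G=\prod_ip(x_i|Z),\qquad L=\prod_i\ell(y_i,AZ\phi_I(x_i)).$$
Removing $f_\theta$ from the response means changes $q_{\sigma,t}$ by at most $\delta\Gamma$ and leaves
$$\mathbb E[GL]=\mathbb EL+\mathbb E(G-1)+\mathbb E[(G-1)(L-1)].$$
The first term does not depend on $\theta$. The second is at most $\kappa^2\Gamma$ in absolute value, because $\mathbb E(p(x_i|Z)-1)=0$. The third is at most $\kappa A\Gamma=\delta\Gamma$ in absolute value. Thus we can take $a_2=\kappa^2+\delta$.

Lemma C.1 gives
$$KH^2\lesssim NA^{2D+2}+Ph^dr^d(\kappa^4+\delta^2).$$
Since $A\le c_1\sqrt e$, the first term is at most $c_1^2Pe^\nu\le c_1^2$. The second is $O((c_2/c_1)^2Pe^\nu)$ in both regimes:

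- for $\beta\le d/4$, we have $h^dr^d\le e^\nu$;
- for $\beta>d/4$, we have $h^dr^d\le e^{\nu-2}$ and $\kappa\le2(c_2/c_1)\sqrt e$.

The other two conditions in (16) follow from the choice of $h$ and from $e\le\varepsilon_{\rm tar}$. Hence $\mathfrak R\gtrsim e^2$.

*Step 4: The term $\varepsilon_{\rm mix}$.* Here $d=1$ and $\beta>1/2$. Put $e=\varepsilon_{\rm tar}\wedge\varepsilon_{\rm mix}$. By Step 2, we may assume that $e\ge\varepsilon_{\rm off}$ and $P\ge n$.

Let $\bar h=1/(ne^2)$ and $\bar r=n/P\le1$. The three bounds on $e$ become
$$\bar h^\beta\le e\le\bar h^\alpha,\qquad e^2/\bar h\le\bar r^{2\beta-1}.$$
They imply
$$1/n\le\bar h\le\bar r,\qquad e\sqrt{\bar r/\bar h}\le\bar r^\beta,\qquad e^2\le\bar r,\qquad K\le n^2 .$$
Take $h=\lfloor\bar h\rfloor_2$, $r=\lfloor\bar r\rfloor_2$, $\delta=ce/\sqrt{\log n}$ and $\rho=1-1/B$. For one source, draw independent uniform signs $Z_j$ and set
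$$p=1+\rho\sum_j\theta_jZ_j\psi_j,\qquad g=-\frac\delta\rho\sum_I\phi_I\sum_{j:\,S_j\subset I}Z_j .$$
Then $p\in[B^{-1},B]$, and $p$ gives mass $r$ to every cube.

Fix $S_j\subset I$ and condition on all the other latent signs. Subtract from the responses the terms of $f_\theta+g$ that do not involve $j$, which are now known. The remaining mean is $\delta(\theta_j\psi_j-Z_j\phi_I/\rho)=O(\delta)$.

Consequently, $q_{\sigma,t}$ is within $\delta\Gamma$ of $\mathbb E\prod_ip(x_i|Z_j)$. By symmetry of $Z_j$, this expectation does not depend on $\theta_j$. Thus we can take $a_2=\delta$.

For $t=1$ and $x\in S_j$, write $u=\theta_j\psi_j(x)$. The first-order term in $\delta$ vanishes, because
$$\mathbb E[(1+\rho Z_ju)(u-Z_j/\rho)]=0 .$$
Thus we can take $a_1=\delta^2$. Since $\delta^2\lesssim r$, Lemma C.1 gives
$$KH^2\lesssim Nh(\delta^4+mr\delta^2)\lesssim Phr\delta^2\le nh\delta^2\le c^2 .$$
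For small $c$, neighboring data laws are therefore within total variation distance $1/2$.

It remains to enforce $g_k\in\mathcal H^\beta$. By Hoeffding's inequality, with probability at least $7/8$, all sources and cubes satisfy
$$\Big|\sum_{j:\,S_j\subset I}Z_j\Big|\le\sqrt{2(r/h)\log(16K/r)} .$$
We have $\log(16K/r)\lesssim\log n$. On this event, every coefficient of every $g_k$ is therefore $O(c\,r^\beta)$, so $g_k\in\mathcal H^\beta$ for small $c$. Conditioning the prior on the event changes each data law by at most $1/8$ in total variation. Now (F3) gives $\mathfrak R\gtrsim e^2/\log n$. $\square$

**Proof of Theorem 4.5.** Use the construction of Step 3 above with
$$r=1,\qquad h=\lfloor\varepsilon_{\rm tar}^{1/\alpha}\rfloor_2,\qquad\delta=c\,\varepsilon_{\rm tar},\qquad A=C_1\delta .$$
Choose $D$ so that $n^a\varepsilon_{\rm tar}^{2D+2}\to0$. Then choose $C_1$ large enough that the densities lie in $[B^{-1},B]$. For large $n$, the offsets belong to $\mathcal H^\beta$.

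Put $K_0=D+1$. Assign the values $z_0,\dots,z_D$ deterministically to the $K$ sources, as evenly as possible. Take the law of $Z$ to be the resulting empirical distribution. Each value has probability at least $1/(2D+2)$, as the construction requires.

Consider an auxiliary experiment $\mathbb P_\theta$ in which each of the $N$ source observations draws its own independent copy of $Z$. Condition on the counts of $z_0,\dots,z_D$ being equal to their expectations. The unordered source sample then has its true law. This count vector is a mode of the multinomial distribution, so it has probability at least $(N+1)^{-(D+1)}$.

In the auxiliary experiment, the source observations are i.i.d. By the calculation for $t=1$ in Step 3, the chi-squared divergence between the laws of one observation under any two sign vectors is $O(A^{2D+2})$. Let $\mathbb P_\circ$ generate the sources under one fixed sign vector and the target under $f=0$. For large $n$,
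$$\mathbb E_\circ\big(d\mathbb P_\theta/d\mathbb P_\circ\big)^2\le\exp(n\delta^2+1).$$

Draw $\theta$ uniformly, and call an estimate successful if $\|\hat f-f_\theta\|^2\le\|f_\theta\|^2/4$. Success requires the sign of $\langle\hat f,\psi_j\rangle$ to equal $\theta_j$ on at least three quarters of the $h^{-d}$ bins. Under $\mathbb P_\circ$, Hoeffding's inequality bounds the probability of this by $\exp(-h^{-d}/8)$.

By Cauchy–Schwarz and the conditioning above, a label-blind estimator succeeds in the true experiment with probability at most
$$(N+1)^{D+1}\exp\Big(\frac{n\delta^2+1}2-\frac{h^{-d}}{16}\Big).$$
Here $h^{-d}\ge n\varepsilon_{\rm tar}^2=n^{d/(2\alpha+d)}$ and $N\le n^a$. For small $c$, the bound tends to zero. The risk is therefore at least $\|f_\theta\|^2/8\asymp\varepsilon_{\rm tar}^2$ for all large $n$. $\square$
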